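# The Smallest Pseudospectral Abscissa Attainable by Passive Damping of a Quadratic Matrix Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mechanical system with prescribed damper positions, the $\epsilon$-pseudospectral abscissa is minimized over all passive linear damping networks. The networks may couple the positions, and their order and element sizes are unrestricted. The problem is governed by one number $\tau$, which is given by a semidefinite program. For arbitrary internal damping, the largest attainable stability radius in the energy norm lies between $0.3/\tau$ and $2/\tau$.

Three further results are proved for systems without internal damping. A passive network comes within a factor $3.2$ of every linear active controller, as measured by the time integral of the worst-case energy. The time $T_*$ in which passive networks can remove all but an arbitrarily small fraction of the energy lies between $\tau$ and $26\tau$. The optimal $\epsilon$-pseudospectral abscissa is asymptotic to $-\log(1/\epsilon)/T_*$ as $\epsilon\to0$. This law holds for the linearization and for the polynomial with unperturbed mass matrix, and up to a factor two if the mass matrix is perturbed.

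In contrast, if only viscosities can be chosen, the best stability radius is NP-hard to approximate within any constant factor.

## 1. Introduction

We ask how robustly stable a mechanical system can be made by dampers attached at given positions. The system is

$$
M\ddot q+C\dot q+Kq=Bu ,
$$

with real symmetric $n\times n$ matrices $M,K\succ0$ and $C\succeq0$. The matrix $B\in\mathbb R^{n\times d}$ describes the positions, and $P(\lambda)=\lambda^2M+\lambda C+K$ is the associated matrix polynomial.

A *damper of order* $m\ge0$ is a system

$$
\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=\Theta\begin{bmatrix}B^\top\dot q\\ \xi\end{bmatrix},
\qquad \Theta\in\mathbb R^{(d+m)\times(d+m)},\qquad \operatorname{He}(\Theta):=\Theta+\Theta^\top\preceq0 .
$$

It replaces $P$ by

$$
P_\Theta(\lambda)=P(\lambda)+\lambda BD(\lambda)B^\top,\qquad D(\lambda)=-\Theta_{11}-\Theta_{12}(\lambda I-\Theta_{22})^{-1}\Theta_{21}.
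$$

The functions $D$ that arise are the proper rational positive real functions. If $D=D^\top$, the damper is *reciprocal*, and it can be built from springs, dashpots, inerters and ideal levers [1, 21]. Viscous dampers correspond to $m=0$ and $\Theta=-\operatorname{diag}(\nu)$.

In the energy coordinates $x=(K^{1/2}q,M^{1/2}\dot q)$ the system reads $\dot x=Ax+B_0u$, where $A=J-R$ and

$$
J=\begin{bmatrix}0&K^{1/2}M^{-1/2}\\-M^{-1/2}K^{1/2}&0\end{bmatrix},\quad
R=\begin{bmatrix}0&0\\0&M^{-1/2}CM^{-1/2}\end{bmatrix},\quad
B_0=\begin{bmatrix}0\\M^{-1/2}B\end{bmatrix}.
$$

The damped system has the linearization

$$
\mathcal A=\mathcal A(\Theta)=EAE^\top+\mathcal B\Theta\mathcal B^\top,\qquad
E=\begin{bmatrix}I_{2n}\\0\end{bmatrix},\qquad \mathcal B=\operatorname{diag}(B_0,I_m).
$$

All norms are 2-norms. Since $\operatorname{He}(\mathcal A)\preceq0$, we have $\|e^{t\mathcal A}\|\le1$ for $t\ge0$.

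Following Mehrmann and Mengi [14], we use two pseudospectral abscissas. For nonnegative weights $w=(w_m,w_c,w_k)\ne0$, let $p_w(z)=(w_m^2z^4+w_c^2z^2+w_k^2)^{1/2}$, and define

$$
\begin{aligned}
\alpha_\epsilon(\Theta)&:=\sup\{\operatorname{Re}\lambda\mid \lambda\in\Lambda(\mathcal A)\ \text{ or }\ \epsilon\,p_w(|\lambda|)\,\|P_\Theta(\lambda)^{-1}\|\ge1\},\\
\alpha^{\mathsf{st}}_\epsilon(\Theta)&:=\max\{\operatorname{Re}\lambda\mid\sigma_{\min}(\lambda I-\mathcal A)\le\epsilon\},
\end{aligned}
$$

where $\Lambda(\mathcal A)$ is the spectrum. The first accounts for perturbations of $M,C,K$. The second accounts for perturbations of the whole system in the energy norm, including the damper. In either case the *stability radius* is the supremum of the $\epsilon$ for which the abscissa is negative.

Our results are expressed through one number. Let $\mathcal N:=\ker B_0^\top$, the nonzero space of states in which the damper positions are at rest. For symmetric $Z$ put

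$$
\mathcal Q_Z(h):=2h^\top ZA(I-Z)h=2h^\top ZAh+2\|R^{1/2}Zh\|^2 ,
$$

and define $\tau>0$ by

$$
\frac1\tau:=\max\bigl\{\gamma\ \big|\ 0\preceq Z\preceq I,\ \ \mathcal Q_Z(h)\le-\gamma\|h\|^2\ \text{ for all }h\in\mathcal N\bigr\}. \tag{1.1}
$$

The function $Z\mapsto\mathcal Q_Z(h)$ is convex. A Schur complement turns (1.1) into a semidefinite program with one $2n\times2n$ matrix variable.

**Assumption 1.1.** $\tau<\infty$.

By Theorems 2.2 and 3.3, this says only that some damper makes the system asymptotically stable.

We show that the largest stability radius of the linearization lies in $[0.3/\tau,\,2/\tau]$. For $C=0$ we show that a damper of order $2n$ is within a factor $3.2$ of every linear active controller, as measured by the time integral of the worst-case energy. The active controller may know the full state, vary in time and exert unlimited forces. For $C=0$ and $\epsilon\tau\le1/4$ we also prove

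$$
-\frac4\tau\log\frac1{\epsilon\tau}\ \le\ \inf_\Theta\alpha_\epsilon^{\mathsf{st}}(\Theta)\ \le\ -\frac1{140\,\tau}\log\frac1{\epsilon\tau}. \tag{1.2}
$$

In this case we determine the exact asymptotics as $\epsilon\to0$, both for $\alpha^{\mathsf{st}}_\epsilon$ and for $\alpha_\epsilon$ with $w_m=0$. None of the numerical constants depends on $n$, $d$ or the data.

The current work starts from [14], where $\alpha_\epsilon$ is minimized globally over a few parameters; see [5, 23] for other damping criteria. Passive controllers with internal states have been designed through sufficient conditions [4, 7] and through local optimization [16, 19]. Scruggs [20] showed that $H_2$-optimal passive control of a stable passive plant is an infinite-dimensional convex problem, and he gave convergent approximations.

It is classical that controllability of a conservative system implies stabilizability by viscous damping [8]. This implication loses an unbounded factor in the rate, as Example 5.1 shows. To our knowledge, neither a comparison of passive and active control with an absolute constant nor a law such as (1.2) was known. The earlier ideas that we use are credited where they occur.

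**Outline.** Section 2 derives limits for passive dampers and active controllers. Section 3 constructs dampers that come within constant factors of these limits. Section 4 treats absorption in finite time and the optimal pseudospectral abscissa. Section 5 concerns viscous dampers, and Section 6 lists open questions.

## 2. Limits of passive and active damping

We use the bounded real lemma [3], applied to $\epsilon(\lambda I-\mathcal A-aI)^{-1}$.

**Lemma 2.1.** *Let $a\in\mathbb R$. Then $\alpha_\epsilon^{\mathsf{st}}(\Theta)<-a$ if and only if some real $X\succ0$ satisfies*

$$
\operatorname{He}(X\mathcal A)+2aX+\epsilon(I+X^2)\prec0 .
$$

In particular, if $I\preceq X\preceq\kappa^2I$ and $\operatorname{He}(X\mathcal A)+2aX\prec0$, then

$$
\|e^{t\mathcal A}\|\le\kappa e^{-at},\qquad \alpha_\epsilon^{\mathsf{st}}(\Theta)<-a+\tfrac12(\kappa+\kappa^{-1})\epsilon . \tag{2.1}
$$

For the second bound, apply the lemma to $\widehat X=X/\kappa$, which satisfies $I+\widehat X^2\preceq(\kappa+\kappa^{-1})\widehat X$.

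The next result is related to the passage from resolvent bounds to decay estimates for contraction semigroups [9].

**Theorem 2.2 (Passive Limit).** *The following hold for every damper of every order.*

1. *If $\alpha^{\mathsf{st}}_\epsilon(\Theta)<0$, then $\epsilon<2/\tau$.*
2. *If $\epsilon\tau\le1/4$, then $\alpha^{\mathsf{st}}_\epsilon(\Theta)\ge-\frac4\tau\log\frac1{\epsilon\tau}$.*

*Proof.* Suppose that $\alpha_\epsilon^{\mathsf{st}}(\Theta)<-a$. Take $X$ from Lemma 2.1 and let $Q=2aX+\epsilon(I+X^2)$. For $t>0$ and $0\ne h\in\mathcal N$ put

$$
Z_t=E^\top X(tI+X)^{-1}E,\qquad v=t(tI+X)^{-1}Eh .
$$

Then $0\preceq Z_t\preceq I$, $E^\top v=(I-Z_t)h$ and $E^\top Xv=tZ_th$. Moreover, $Xv=t(Eh-v)$ and $\mathcal B^\top Eh=0$, so

$$
v^\top X\mathcal B\Theta\mathcal B^\top v=-t\,(\mathcal B^\top v)^\top\Theta(\mathcal B^\top v)\ge0 .
$$

Hence $t\,\mathcal Q_{Z_t}(h)\le2v^\top X\mathcal Av<-v^\top Qv$. Since $Q$ commutes with $X$, this gives

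$$
\mathcal Q_{Z_t}(h)<-t\,h^\top E^\top Q\,(tI+X)^{-2}Eh . \tag{2.2}
$$

1\. Take $a=0$ and $t=1$. Since $(I+X^2)(I+X)^{-2}\succeq\frac12I$, we obtain $1/\tau>\epsilon/2$.

2\. We must show that $a\tau\le4\log(1/(\epsilon\tau))$. This is clear if $a\le\epsilon$. Otherwise write $a=\epsilon\cosh y$ with $y>0$. Then $Q=\epsilon(X+e^yI)(X+e^{-y}I)$, and

$$
\int_{e^{-y}}^{e^{y}}Q\,(tI+X)^{-2}\,dt=2\epsilon\sinh(y)\,I .
$$

Average $Z_t$ over $[e^{-y},e^y]$ with the probability measure $dt/(2yt)$. Convexity and (2.2) give $1/\tau\ge\epsilon\sinh(y)/y$. Since $\sinh(y)/y\ge\cosh(y/2)\ge e^{y/2}/2$, it follows that

$$
a\tau\le y\coth y\le1+y\le1+2\log\frac2{\epsilon\tau}\le4\log\frac1{\epsilon\tau}. \qquad\square
$$

A *linear control law* is any rule $u(t)=F(t)x(0)$ with a locally integrable matrix function $F$. This includes static, dynamic and time-varying linear feedback from the full state. The trajectories are $x(t)=\Psi(t)x(0)$, where $\dot\Psi=A\Psi+B_0F$ and $\Psi(0)=I$. Thus $\|\Psi(t)\|^2$ is the worst-case ratio of the energy at time $t$ to the initial energy.

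**Theorem 2.3 (Active Limit).** *Suppose that a linear control law has $s:=\int_0^\infty\|\Psi(t)\|^2dt<\infty$, and let $b:=\int_0^\infty\|R^{1/2}\Psi(t)\|^2dt$. Then $\tau\le s(1+8b)$. In particular, $\tau\le s$ if $C=0$.*

*Proof.* The matrix $Y=\int_0^\infty\Psi\Psi^\top dt$ satisfies $0\preceq Y\preceq sI$ and $\|R^{1/2}Y\|^2\le sb$. For $h\in\mathcal N$ we have $\frac d{dt}\|\Psi^\top h\|^2=2h^\top A\Psi\Psi^\top h$. Integration gives $2h^\top AYh=-\|h\|^2$.

Let $Z=I-\delta Y$ with $\delta=1/(s(1+4b))$. Then $0\preceq Z\preceq I$, and for unit $h\in\mathcal N$,

$$
\mathcal Q_Z(h)=-\delta+2\delta^2\|R^{1/2}Yh\|^2\le-\frac{1+2b}{s(1+4b)^2}\le-\frac1{s(1+8b)} . \qquad\square
$$

## 3. Construction of nearly optimal dampers

We first choose a Lyapunov matrix for the damped system, and then show that a passive damper fits it.

### 3.1. Synthesis from a partition of the energy

The following lemma is a form of the losslessness of $(D,G)$-scaling for one real parameter [10, 15]. The multiplier of that theory will be our damper. We include a proof, which follows the pattern of [17].

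**Lemma 3.1.** *Let $Q$ be real symmetric, and let $\mathcal U,\mathcal V$ be real matrices of equal size. Suppose that $Q$ is negative definite on $\ker(\theta\,\mathcal U+(1-\theta)\mathcal V)$ for every $\theta\in[0,1]$. Then some $\Theta$ with $\operatorname{He}(\Theta)\preceq0$ satisfies $Q+\operatorname{He}(\mathcal U^\top\Theta\mathcal V)\prec0$.*

*Proof.* Suppose not. Separation from the open cone of negative definite matrices gives $H\ne0$ such that

$$
\operatorname{tr}\bigl(H^\top(Q+\operatorname{He}(\mathcal U^\top\Theta\mathcal V))H\bigr)\ge0\quad\text{whenever }\operatorname{He}(\Theta)\preceq0 .
$$

Let $F=\mathcal UH$ and $G=\mathcal VH$. The admissible $\Theta$ form a cone, so $\operatorname{tr}(H^\top QH)\ge0$ and $\operatorname{tr}(\Theta GF^\top)\ge0$. The latter forces $GF^\top$ to be symmetric and negative semidefinite.

Thus $S:=G(G-F)^\top\succeq GG^\top$, and the range of $S$ contains that of $G$. The symmetric matrix $Y=G^\top S^+G$ therefore satisfies $(G-F)Y=G$ and $Y^2\preceq Y$. Let $e_j$ be an orthonormal eigenbasis of $Y$, with eigenvalues $\theta_j\in[0,1]$. Then

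$$
(\theta_j\mathcal U+(1-\theta_j)\mathcal V)He_j=0 .
$$

The hypothesis gives $\operatorname{tr}(H^\top QH)=\sum_j(He_j)^\top Q(He_j)<0$, a contradiction. $\square$

Now let $G_0,\dots,G_k\succeq0$ be $2n\times2n$ matrices with sum $I$, and let $r>1$. For $\theta\in[0,1]$ define

$$
u_j=\frac1{1-\theta+\theta r^j},\qquad U=\sum_ju_jG_j,\qquad V=\sum_jr^ju_jG_j,\qquad W=\sum_jr^ju_j^2G_j .
$$

**Theorem 3.2 (Synthesis).** *Let $a\in\mathbb R$ and $\sigma\ge0$. Suppose that*

$$
2(Vh+\sigma g)^\top AUh+2a\,h^\top Wh-\|g\|^2<0 \tag{3.1}
$$

*for all $\theta\in[0,1]$ and all $(h,g)\neq0$ with $h+\theta\sigma g\in\mathcal N$. Then there are a damper of order $2nk$ and a matrix $X$ with $I\preceq X\preceq r^kI$ such that*

$$
\operatorname{He}(X\mathcal A)+2aX+\sigma^2\mathcal A^\top EE^\top\mathcal A\prec0 . \tag{3.2}
$$

*Proof.* The matrix obtained by stacking $G_0^{1/2},\dots,G_k^{1/2}$ has orthonormal columns, so some orthogonal $O$ maps it to $E$. Let $X=O\operatorname{diag}(I,rI,\dots,r^kI)O^\top$. This is Naimark's dilation: $E^\top f(X)E=\sum_jf(r^j)G_j$ for every function $f$.

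By maximization over $g$, (3.2) is equivalent to

$$
2(Xv+\sigma Eg)^\top\mathcal Av+2a\,v^\top Xv-\|g\|^2<0\qquad\text{for all }(v,g)\ne0 .
$$

This has the form treated in Lemma 3.1, with

$$
\mathcal U(v,g)=\mathcal B^\top(Xv+\sigma Eg),\qquad \mathcal V(v,g)=\mathcal B^\top v .
$$

We have $\ker\mathcal B^\top=E\mathcal N$. Hence the kernel of $\theta\,\mathcal U+(1-\theta)\mathcal V$ consists of the pairs with $v=((1-\theta)I+\theta X)^{-1}Eh$ and $h+\theta\sigma g\in\mathcal N$. For these pairs,

$$
E^\top v=Uh,\qquad E^\top Xv=Vh,\qquad v^\top Xv=h^\top Wh .
$$

So (3.1) is exactly the hypothesis of the lemma. $\square$

The parameter $\sigma$ will be needed only for perturbations of the mass matrix.

### 3.2. A damper of order $2n$

**Theorem 3.3 (Near Optimality).** *For every $0<a<3/(8\tau)$ there is a damper of order $2n$ with*

$$
\|e^{t\mathcal A}\|\le2e^{-at}\quad(t\ge0),\qquad \alpha^{\mathsf{st}}_\epsilon(\Theta)<\tfrac54\epsilon-a\quad(\epsilon>0).
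$$

*Consequently, the following hold.*

1. *The supremum over all dampers of the stability radius of the linearization lies in $[0.3/\tau,\,2/\tau]$.*
2. *Some damper of order $2n$ has $\int_0^\infty\|e^{t\mathcal A}\|^2dt\le3.2\,\tau$. If $C=0$, then for every linear control law this damper satisfies*

$$
\int_0^\infty\|e^{t\mathcal A}\|^2\,dt\ \le\ 3.2\int_0^\infty\|\Psi(t)\|^2\,dt .
$$

*Proof.* Let $Z$ be optimal in (1.1). We apply Theorem 3.2 with $k=1$, $r=4$, $\sigma=0$, $G_0=I-Z$ and $G_1=Z$. Here $u_0=1$ and $u:=u_1\in[1/4,1]$.

For $h\in\mathcal N$ write $h_j=G_jh$. Then $Uh=h_0+uh_1$ and $Vh=Uh+3uh_1$. Since $y^\top Ay\le0$ for every $y$,

$$
2(Vh)^\top AUh\le6u\,h_1^\top Ah_0=3u\,\mathcal Q_Z(h)\le-\frac{3u}\tau\|h\|^2 .
$$

Also $W=G_0+4u^2G_1\preceq4uI$. Hence (3.1) holds for $a<3/(8\tau)$, and (2.1) with $\kappa=2$ gives both bounds.

Part 1 follows from the second bound and Theorem 2.2. For part 2,

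$$
\int_0^\infty\|e^{t\mathcal A}\|^2dt\le\int_0^\infty\min\{1,4e^{-2at}\}\,dt=\frac{1+\log4}{2a}.
$$

As $a\to3/(8\tau)$, the right-hand side tends to $\frac43(1+\log4)\tau<3.19\,\tau$. Theorem 2.3 completes the proof. $\square$

The damper is thus found by solving (1.1) and then one linear feasibility problem in $\Theta$, namely (3.2) together with $\operatorname{He}(\Theta)\preceq0$.

### 3.3. Reciprocal dampers

The next lemma shows that all our performance bounds are attained by reciprocal dampers. In Theorem 3.3 the order then becomes $6n$.

**Lemma 3.4.** *For every damper of order $m$ there is a reciprocal damper of order $2m+2n$ with the same $\|e^{t\mathcal A}\|$, the same $\alpha^{\mathsf{st}}_\epsilon$, and no larger $\alpha_\epsilon$.*

*Proof.* Block elimination gives

$$
H_\Theta(\lambda):=E^\top(\lambda I-\mathcal A)^{-1}E=
\begin{bmatrix}\lambda^{-1}(I-K^{1/2}P_\Theta^{-1}K^{1/2})&K^{1/2}P_\Theta^{-1}M^{1/2}\\-M^{1/2}P_\Theta^{-1}K^{1/2}&\lambda M^{1/2}P_\Theta^{-1}M^{1/2}\end{bmatrix}. \tag{3.3}
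$$

With $\Sigma=\operatorname{diag}(-I_n,I_{n+m})$ we have $\Sigma\mathcal B=\mathcal B$ and $\mathcal A(\Theta^\top)=\Sigma\mathcal A(\Theta)^\top\Sigma$. Let $\Theta_s$ and $\Theta_a$ be the symmetric and skew-symmetric parts of $\Theta$, and put

$$
\widetilde\Theta=\begin{bmatrix}\Theta_s&\Theta_a\mathcal B^\top\\ \mathcal B\Theta_a&\mathcal A(\Theta_s)\end{bmatrix}.
$$

Then $\operatorname{He}(\widetilde\Theta)\preceq0$. The matrix $\operatorname{diag}(I,-\Sigma)\widetilde\Theta$ is symmetric, so the damper $\widetilde\Theta$ is reciprocal.

The orthogonal matrix $2^{-1/2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}$ transforms $\mathcal A(\widetilde\Theta)$ into $\operatorname{diag}(\mathcal A(\Theta),\mathcal A(\Theta^\top))$. This proves the first two claims. By (3.3) it also gives $P_{\widetilde\Theta}^{-1}=\frac12(P_\Theta^{-1}+P_\Theta^{-\top})$, which proves the third. $\square$

## 4. Minimization of the $\epsilon$-pseudospectral abscissa

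Throughout this section $C=0$. Then $A=J$, and the constraint in (1.1) is $2h^\top ZJh\le-\gamma\|h\|^2$. This is a positive commutator estimate of the kind used in scattering theory [11], required only on $\mathcal N$.

We define the *absorption time* by

$$
T_*:=\inf\Bigl\{T>0\ \Big|\ \inf_\Theta\|e^{T\mathcal A(\Theta)}\|=0\Bigr\},
$$

where $\Theta$ ranges over dampers of all orders.

### 4.1. Absorption in finite time

An *absorption measure* on a compact interval is a measure $\mu$ with values in the real positive semidefinite $2n\times2n$ matrices such that

$$
2h^\top\Bigl(\int\varphi\,d\mu\Bigr)Jh=-h^\top\Bigl(\int\varphi'\,d\mu\Bigr)h
\qquad\text{for all }h\in\mathcal N,\ \varphi\in C^1 . \tag{4.1}
$$

Its *mass* is $\int d\mu$. One may think of $x^\top d\mu(t)\,x$ as the part of the energy of the initial state $x$ that is absorbed at time $t$. Such measures are analogous to the arrival time observables of quantum mechanics [24].

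**Lemma 4.1.** *Let $\mu$ be an absorption measure of mass $I$ on $[0,T]$. Fix $r>1$, and for $k\ge1$ put*

$$
\kappa=r^{k/2},\qquad a_k=\frac{k(1-1/r)}{2T}.
$$

*In each of the following cases, (3.2) holds for some damper of order $2nk$ and some $X$ with $I\preceq X\preceq\kappa^2I$:*

1. *$a<a_k$ and $\sigma=0$;*
2. *$a=a_k-1$ and $\sigma=1/(2ck\kappa)$, where $c\ge1$ is a suitable constant independent of $k$.*

*Proof.* Let $b_j(s)=\binom kjs^j(1-s)^{k-j}$ be the Bernstein polynomials. We apply Theorem 3.2 with $G_j=\int b_j(t/T)\,d\mu(t)$.

Put $l_j=(r^j-1)u_j$ and $L=\sum_jl_jG_j$. Then $U=I-\theta L$ and $V=I+(1-\theta)L$. Since $J$ is skew-symmetric, $h^\top VJUh=h^\top LJh$ for every $h$.

The polynomial $p=\sum_jl_jb_j$ has the derivative

$$
p'=\sum_j\bigl[(k-j)(l_{j+1}-l_j)+j(l_j-l_{j-1})\bigr]b_j .
$$

From $u_j/r\le u_{j+1}\le u_j$ we obtain

$$
l_{j+1}-l_j=(r-1)r^ju_ju_{j+1}\ge(1-1/r)\max\{r^ju_j^2,\ r^{j+1}u_{j+1}^2\}.
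$$

Hence $p'\ge k(1-1/r)\sum_jr^ju_j^2b_j$ on $[0,1]$. Now (4.1) with $\varphi(t)=p(t/T)$ gives

$$
2\eta^\top LJ\eta\le-2a_k\,\eta^\top W\eta\qquad(\eta\in\mathcal N). \tag{4.2}
$$

Since $W\succeq\kappa^{-2}I$, this proves case 1.

In case 2, write $h=\eta-\theta\sigma g$ with $\eta\in\mathcal N$. The matrices $U$, $\theta L$ and $\theta W$ have norm at most one, and $|a|=O(k)$. By (4.2), for $\sigma\le1$ the left-hand side of (3.1) is at most

$$
-2\kappa^{-2}\|\eta\|^2-\|g\|^2+ck\sigma\bigl(\|g\|\|\eta\|+\|g\|^2\bigr),
$$

where $c\ge1$ depends only on $\|J\|$, $r$ and $T$. This is negative for $\sigma=1/(2ck\kappa)$ and $(\eta,g)\neq0$. $\square$

**Lemma 4.2.** *Suppose that, for a sequence of dampers, $\Gamma_i(t):=E^\top e^{t\mathcal A_i}E$ tends to zero on $(T,\infty)$ in the sense of distributions. Then there is an absorption measure of mass $I$ on $[0,T]$.*

*Proof.* Extend $\Gamma_i$ by $\Gamma_i(-t)=\Gamma_i(t)^\top$. Since $e^{t\mathcal A_i}$ is a contraction semigroup, $\Gamma_i$ is a positive definite function [22, Chapter I]. By Bochner's theorem it is the Fourier transform of a positive semidefinite matrix measure of mass $I$.

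Pass to a subsequence along which these measures converge vaguely. Then $\Gamma_i$ converges in distributions to a real continuous positive definite function $\Gamma$. It satisfies $\Gamma(0)\preceq I$ and vanishes for $|t|\ge T$.

For $h\in\mathcal N$ we have $\mathcal A_iEh=EJh=-\mathcal A_i^\top Eh$, so $\Gamma_i'h=\Gamma_iJh$ on $\mathbb R$. The functions $\Gamma_ih$ are therefore uniformly Lipschitz, and they converge pointwise. It follows that

$$
\Gamma(0)h=h,\qquad (\Gamma h)'=\Gamma Jh . \tag{4.3}
$$

By the dilation theorem for positive definite functions [22, Chapter I], $\Gamma(t)=\jmath^*S_t\jmath$. Here $S_t$ is a strongly continuous orthogonal group on a real Hilbert space spanned by the ranges of the maps $S_t\jmath$. Taking inner products with these ranges and using (4.3), we find

$$
S_t\jmath h=\jmath h+\int_0^tS_s\jmath Jh\,ds\qquad(h\in\mathcal N).
$$

Let $\Pi_-$ be the orthogonal projector onto the closed span of the ranges of $S_s\jmath$ for $s\le0$. Put $\mathcal E(t)=\jmath^*S_t^*\Pi_-S_t\jmath$. The operator $S_t^*\Pi_-S_t$ projects onto the corresponding span for $s\le-t$. So $\mathcal E$ is continuous and nonincreasing, with $\mathcal E(0)=\Gamma(0)$ and $\mathcal E(T)=0$. For $h\in\mathcal N$,

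$$
\frac d{dt}\,h^\top\mathcal E(t)h=2h^\top\mathcal E(t)Jh . \tag{4.4}
$$

Let $\mu$ be $-d\mathcal E$ plus an atom $I-\Gamma(0)$ at zero. Then $\int\varphi\,d\mu=\varphi(0)I+\int_0^T\varphi'\mathcal E\,dt$. The atom vanishes on $\mathcal N$ by (4.3), so (4.4) yields (4.1). $\square$

The next proof combines Russell's principle of controllability via stabilizability [18] with a separation argument. Russell's principle produces measures of compact support whose mass is only approximately correct. Convexity then removes the error.

**Theorem 4.3 (Finite-Time Absorption).** *Let $C=0$. Then $T_*$ is the infimum of the $T$ for which $[0,T]$ carries an absorption measure of mass $I$. Such a measure exists for $T=26\tau$, and*

$$
\tau\le T_*\le26\,\tau .
$$

*Proof.* If $\|e^{T\mathcal A_i}\|\to0$, Lemma 4.2 provides a measure on $[0,T]$. Conversely, such a measure gives dampers with $\|e^{t\mathcal A}\|\le r^{k/2}e^{-(a_k-1)t}$, by Lemma 4.1 and (2.1). This bound tends to zero as $k\to\infty$ if $t>T\log r/(1-1/r)$. Letting $r\to1$ proves the first claim.

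For a measure of mass $I$ on $[0,T]$, the matrix $Z=\int(t/T)\,d\mu$ is feasible in (1.1) with $\gamma=1/T$. Hence $\tau\le T_*$.

It remains to construct a measure for $T=26\tau$. We rescale time so that $\tau=1$.

**Step 1: extensions of $J$ from $\mathcal N$.** Let $Y\succ0$ satisfy $2h^\top YJh\le-\|h\|^2$ on $\mathcal N$. Let $\Pi$ be the orthogonal projector onto $\mathcal N$, and put

$$
S=\operatorname{He}(YJ)+I,\qquad A_Y=J-\tfrac12Y^{-1}(I+\Pi)S(I-\Pi).
$$

Then $A_Y=J$ on $\mathcal N$, and

$$
\operatorname{He}(YA_Y)=-I+\Pi S\Pi\preceq-I .
$$

Equality holds here if it holds in the assumption on $Y$.

Apply this with $Y=Z+\delta I$, where $Z$ is optimal in (1.1) and $\delta>0$. The Gramian $Z'=\int_0^\infty e^{tA_Y^\top}e^{tA_Y}dt$ satisfies $0\preceq Z'\preceq Y$ and $\operatorname{He}(Z'A_Y)=-I$. Passing to a limit point as $\delta\to0$, we may assume that

$$
0\preceq Z\preceq I,\qquad 2h^\top ZJh=-\|h\|^2\quad(h\in\mathcal N).
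$$

**Step 2: separation.** Let $\mathcal T$ be the space of symmetric $G$ with $h^\top GJh=0$ for all $h\in\mathcal N$. Let $\mathcal C$ be the set of masses of absorption measures on $[-13,13]$. It is a convex cone, it is closed by weak compactness, and it lies in $\mathcal T$ by (4.1) with $\varphi=1$. Since (4.1) is translation invariant, it suffices to show that $I\in\mathcal C$.

Suppose not. Then some linear functional $f$ of norm one on $\mathcal T$ is nonnegative on $\mathcal C$ and has $f(I)<0$. Choose $G'\in\mathcal T$ with $\|G'\|=1$ and $f(G')=-1$, and let $G=\frac74I+\frac14G'$. Then $f(G)<-\frac14$, so

$$
\operatorname{dist}(G,\mathcal C)>\tfrac14 . \tag{4.5}
$$

**Step 3: a measure with mass close to $G$.** Put $Z_\pm=\frac12G\pm(Z-\frac12I)$. These matrices satisfy

$$
\tfrac14I\preceq Z_\pm\preceq\tfrac32I,\qquad Z_++Z_-=G,\qquad 2h^\top Z_\pm Jh=\mp\|h\|^2\quad(h\in\mathcal N).
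$$

Step 1, applied to $J$ and to $-J$, gives matrices $A_\pm$ that equal $J$ on $\mathcal N$ and satisfy $\operatorname{He}(Z_\pm A_\pm)=\mp I$. Consequently

$$
\int_0^\infty e^{\pm tA_\pm^\top}e^{\pm tA_\pm}dt=Z_\pm,\qquad \|e^{\pm tA_\pm}\|^2\le6e^{-2t/3}\quad(t\ge0).
$$

In particular, $F_\pm:=e^{\pm13A_\pm}$ have norm at most $1/27$. Define

$$
\Phi(t)=\begin{cases}(I-F_+F_-)^{-1}\bigl(e^{tA_+}-F_+e^{(t-13)A_-}\bigr),&0\le t\le13,\\[2pt]
(I-F_-F_+)^{-1}\bigl(e^{tA_-}-F_-e^{(t+13)A_+}\bigr),&-13\le t\le0 .\end{cases}
$$

This function is continuous, with $\Phi(0)=I$ and $\Phi(\pm13)=0$. It satisfies $\Phi'h=\Phi Jh$ for $h\in\mathcal N$. Integration by parts shows that $\Phi^\top\Phi\,dt$ is an absorption measure.

Regard matrix functions as operators from $\mathbb R^{2n}$ to $L^2(0,13)$. Then $e^{tA_+}$ and $e^{(t-13)A_-}$ have norm at most $\sqrt{3/2}$. Hence $\Phi(t)-e^{tA_+}$ has norm at most

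$$
\sqrt{3/2}\ \frac{27^{-2}+27^{-1}}{1-27^{-2}}=\frac{\sqrt{3/2}}{26}.
$$

Since $\int_0^{13}e^{tA_+^\top}e^{tA_+}dt=Z_+-F_+^\top Z_+F_+$, we obtain

$$
\Bigl\|\int_0^{13}\Phi^\top\Phi\,dt-Z_+\Bigr\|\le\frac32\Bigl(\frac2{26}+\frac1{26^2}+\frac1{27^2}\Bigr)<\frac18 .
$$

The same bound holds on $[-13,0]$ with $Z_-$. The mass of the measure is therefore within $1/4$ of $G$, which contradicts (4.5). $\square$

### 4.2. The optimal value

**Theorem 4.4 (Optimal Pseudospectral Abscissa).** *Let $C=0$.*

1. *For $\epsilon\tau\le1/4$ the bounds (1.2) hold. The upper bound is met by a damper of order at most $3n\log(1/(\epsilon\tau))$.*

2. *For the linearization, and for the polynomial with any weights $w\neq0$ such that $w_m=0$,*

$$
\lim_{\epsilon\to0}\frac{\inf_\Theta\alpha^{\mathsf{st}}_\epsilon(\Theta)}{\log(1/\epsilon)}
=\lim_{\epsilon\to0}\frac{\inf_\Theta\alpha_\epsilon(\Theta)}{\log(1/\epsilon)}=-\frac1{T_*}.
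$$

3. *If $w_m>0$, the lower and upper limits of the second quotient lie in $[-1/T_*,\,-1/(2T_*)]$.*

*Proof.* 1. The lower bound is Theorem 2.2. Write $\ell=\log(1/(\epsilon\tau))$. If $\ell\le8$, Theorem 3.3 shows that the infimum of $\tau\alpha_\epsilon^{\mathsf{st}}$ over dampers of order $2n$ is at most

$$
\tfrac5{16}-\tfrac38=-\tfrac1{16}<-\ell/140 .
$$

If $\ell>8$, apply Lemma 4.1 with $T=26\tau$, $r=4$ and $k=\lfloor\log_2(1/(\epsilon T))\rfloor$. Then $0.72\,\ell\le k\le1.5\,\ell$ and $\kappa\epsilon\le1/T$. By (2.1), the infimum of $\tau\alpha^{\mathsf{st}}_\epsilon$ over dampers of order $2nk$ is at most

$$
-\frac{3k-5}{208}<-\frac{\ell}{140}.
$$

For parts 2 and 3, the constants $c_1,c_2,c_3$ below are independent of $\epsilon$ and $k$.

*Upper bounds.* Fix $T>T_*$ and $r>1$, and take the damper from case 2 of Lemma 4.1. Let $\operatorname{Re}\lambda\ge2-a_k$. Then $\lambda\notin\Lambda(\mathcal A)$. For a unit vector $f$ and $v=(\lambda I-\mathcal A)^{-1}f$, inequality (3.2) gives

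$$
2v^*Xv+\sigma^2\|E^\top\mathcal Av\|^2\le2\operatorname{Re}(v^*Xf)\le2\kappa\,(v^*Xv)^{1/2}.
$$

Thus $\|(\lambda I-\mathcal A)^{-1}\|\le\kappa$ and $\|\lambda H_\Theta(\lambda)\|\le1+\kappa/\sigma$. By (3.3),

$$
p_w(|\lambda|)\,\|P_\Theta(\lambda)^{-1}\|\le c_1(\kappa+w_mk\kappa^2).
$$

Choose the largest $k$ for which the relevant resolvent bound is below $1/\epsilon$. The abscissa is then at most $2-a_k$. For the linearization and for $w_m=0$ we have $k\sim2\log(1/\epsilon)/\log r$, so

$$
a_k\sim\frac{1-1/r}{\log r}\cdot\frac{\log(1/\epsilon)}T .
$$

For $w_m>0$ we obtain half of this. Now let $r\to1$ and $T\to T_*$.

*Lower bounds.* Suppose that the lower limit of one of the quotients is below $-1/T$, where $T>0$. Along a sequence $\epsilon\to0$ there are then dampers with abscissa below $-a$, where $a=\log(1/\epsilon)/T\ge1$. The spectrum of $\mathcal A$ lies to the left of the line $\operatorname{Re}\lambda=-a$. On that line, by (3.3),

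$$
\|H_\Theta(\lambda)\|\le c_2|\lambda|/\epsilon=c_2|\lambda|e^{aT}.
$$

Let $\varphi$ be a test function supported in $[T+\delta,\infty)$ with $\delta>0$, and put $\widetilde\varphi(\lambda)=\int\varphi(t)e^{\lambda t}dt$. Three integrations by parts give $|\widetilde\varphi(\lambda)|\le c_3|\lambda|^{-3}e^{-a(T+\delta)}$ on the same line. By Parseval's identity,

$$
\int\varphi(t)\,E^\top e^{t\mathcal A}E\,dt=\frac1{2\pi}\int_{\mathbb R}H_\Theta(-a+\mathrm i\omega)\,\widetilde\varphi(-a+\mathrm i\omega)\,d\omega=O(e^{-a\delta}).
$$

This tends to zero. Lemma 4.2 and Theorem 4.3 now give $T\ge T_*$. $\square$

## 5. Comparison with viscous dampers

We now restrict to $\Theta=-\operatorname{diag}(\nu)$ with $\nu\ge0$, and write $P(\lambda;\nu)$ for $P_\Theta(\lambda)$. This restriction can cost an unbounded factor, and it makes the optimization hard.

**Example 5.1.** Let $M=I_2$, $C=0$, $B=e_1$ and $K=\begin{bmatrix}1&-\beta\\-\beta&2\end{bmatrix}$, with $\beta>0$ small. The vector $q=(\beta/(\mathrm i\sqrt2\,\nu-1),\,1)$ satisfies $\|P(\mathrm i\sqrt2;\nu)q\|\le\beta^2$. By (3.3), no viscosity gives the linearization a stability radius above $\beta^2$.

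Now consider the quadratic form

$$
f=q_1\dot q_1+q_1\dot q_2-2q_2\dot q_1-\tfrac\beta2q_2\dot q_2 .
$$

At states with $\dot q_1=0$, its derivative along the undamped motion is

$$
-(1-\beta)q_1^2+\bigl(\beta-\tfrac{\beta^2}2\bigr)q_1q_2-\beta q_2^2-\tfrac\beta2\dot q_2^2 .
$$

Define $Z$ by $x^\top Zx=\frac12\|x\|^2+cf$, with a small absolute constant $c>0$. Then (1.1) gives $\tau=O(1/\beta)$. By Theorem 3.3, a passive damper at the same position attains a stability radius of at least a constant times $\beta$.

Stabilization by static output feedback is NP-hard [2, 12]. That result does not cover damping, where every admissible feedback is dissipative. The reduction below uses the fact that each mode is damped best by a viscosity of a particular size.

**Theorem 5.2 (Hardness).** *Fix a constant $\rho>1$ and weights $w\ne0$. It is NP-hard to approximate, within the factor $\rho$, the largest stability radius of $P(\,\cdot\,;\nu)$ over $\nu\in[0,1]^d$. The same holds for the linearization. Both statements hold already for spring networks with unit masses and grounded dashpots.*

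*Proof.* We reduce from monotone 3-satisfiability, which is NP-complete [6]. There are $d$ variables and $p$ clauses $S_1,\dots,S_p$. Each clause has three literals, which are all positive or all negative.

**The network.** Fix a rational $0<\delta\le1/2$. Put $c_i=1$ for a positive clause and $c_i=\delta$ for a negative one. The numbers $z_i=c_i^2(1+i/p)$ are at least $\delta^2/p$ apart. Let $F_{ij}=c_i$ if variable $j$ occurs in $S_i$, and $F_{ij}=0$ otherwise. Take

$$
M=I,\qquad C=0,\qquad K=\begin{bmatrix}I_d&-\beta F^\top\\-\beta F&I_p+\operatorname{diag}(z_i)\end{bmatrix},\qquad B=\begin{bmatrix}I_d\\0\end{bmatrix}.
$$

The constants in $O(\cdot)$ below are bounded by a fixed polynomial in $p$ and $1/\delta$. We choose $\beta$ as the reciprocal of a sufficiently large such polynomial. Then $K$ is diagonally dominant with nonpositive off-diagonal entries, so it describes a spring network. Also $\|K\|\le7/2$.

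**Reduction to a scalar.** For $\omega\ge0$ let $z=\omega^2-1$. The leading block of $P(\mathrm i\omega;\nu)$ is $N=\operatorname{diag}(-z+\mathrm i\omega\nu_j)$. Its Schur complement is

$$
\operatorname{diag}(z_i-z)-\beta^2FN^{-1}F^\top . \tag{5.1}
$$

Consider the window $|z-z_i|\le\beta$. There $z/c_i^2\in[1,3]$, $\omega\in[1,2]$, and $\|N^{-1}\|=O(1)$ for every $\nu\ge0$. Eliminating also the rows and columns of (5.1) other than the $i$th leaves the scalar

$$
s(\omega)=z_i-z-\beta^2(FN^{-1}F^\top)_{ii}+O(\beta^4).
$$

The elimination matrices are $I+O(\beta)$, and the eliminated blocks have inverses of norm $O(1)$. Hence $\sigma_{\min}(P(\mathrm i\omega;\nu))$ is within a factor two of $|s(\omega)|$. Moreover,

$$
|\operatorname{Im}s(\omega)|=\beta^2\sum_{j\in S_i}\frac{c_i^2\,\omega\nu_j}{z^2+\omega^2\nu_j^2}+O(\beta^4). \tag{5.2}
$$

**Satisfiable formulas.** Take a satisfying assignment, and set $\nu_j=1$ for true variables and $\nu_j=\delta^2$ for false ones. Each clause contains a variable with $\nu_j=c_i^2$, whose term in (5.2) is at least $1/10$.

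For this $\nu$ we have $\|N^{-1}\|=O(1)$ at all frequencies. So (5.1) gives $\sigma_{\min}(P(\mathrm i\omega;\nu))\ge\beta/4$ outside the windows. For $\omega\ge2$ we also have the lower bound $\omega^2-\|K\|$. Altogether,

$$
\sigma_{\min}(P(\mathrm i\omega;\nu))\ge\beta^2(1+\omega^2)/150\qquad\text{for all }\omega\in\mathbb R .
$$

The system is dissipative and has no imaginary eigenvalues, so it is asymptotically stable. By the maximum principle, its stability radius is at least $c'\beta^2$, with $c'>0$ depending only on $w$. The same follows for the linearization from (3.3), whose leading block equals

$$
K^{1/2}P(\lambda;\nu)^{-1}\bigl(\lambda I+B\operatorname{diag}(\nu)B^\top\bigr)K^{-1/2}.
$$

**Unsatisfiable formulas.** Given any $\nu\ge0$, call variable $j$ true if $\nu_j\ge\delta$. Some clause $S_i$ is violated. If it is positive, each term in (5.2) is at most $2\nu_j<2\delta$. If it is negative, each term is at most $\delta^2/\nu_j\le\delta$.

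The function $\operatorname{Re}s$ changes sign across the $i$th window. At one of its zeros, $\sigma_{\min}(P(\mathrm i\omega;\nu))\le13\,\delta\beta^2$. Since $\omega\in[1,2]$ there, both stability radii are at most $c''\delta\beta^2$, with $c''$ depending only on $w$.

If $\delta<c'/(\rho^2c'')$, an approximation within the factor $\rho$ decides satisfiability. $\square$

## 6. Concluding Remarks

Over passive networks, the best stability radius in the energy norm is determined up to an absolute constant by one semidefinite program. Over viscosities alone, no polynomial-time method gives such a guarantee unless P = NP. Without internal damping, the same program determines the optimal pseudospectral abscissa up to absolute constants for small $\epsilon$. In that case linear active control improves the integrated worst-case energy by a factor of at most $3.2$.

Several questions remain open. We have not determined the best values of the constants $3.2$ and $26$, or whether the factor two for $w_m>0$ can be removed. Our networks may couple all damper positions, and we impose no limits on their element sizes. It would be useful to know how much of their performance survives such design restrictions. For large systems, it is natural to try subspace methods of the kind developed in [13, 14] on the program (1.1).

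## References

[1] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*, Prentice-Hall, 1973.

[2] V. Blondel and J. N. Tsitsiklis, NP-hardness of some linear control design problems, *SIAM J. Control Optim.*, 35 (1997).

[3] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.

[4] T. Breiten and A. Karsai, Structure-preserving $\mathcal H_\infty$ control for port-Hamiltonian systems, arXiv:2206.08706.

[5] P. Freitas and P. Lancaster, On the optimal value of the spectral abscissa for a system of linear oscillators, *SIAM J. Matrix Anal. Appl.*, 21 (1999).

[6] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[7] J. C. Geromel and P. B. Gapski, Synthesis of positive real $H_2$ controllers, *IEEE Trans. Automat. Control*, 42 (1997).

[8] A. Haraux, Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps, *Portugal. Math.*, 46 (1989).

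[9] B. Helffer and J. Sjöstrand, Improving semigroup bounds with resolvent estimates, *Integral Equations Operator Theory*, 93 (2021).

[10] T. Iwasaki, G. Meinsma, and M. Fu, Generalized S-procedure and finite frequency KYP lemma, *Math. Probl. Eng.*, 6 (2000).

[11] T. Kato, Smooth operators and commutators, *Studia Math.*, 31 (1968).

[12] J. Löfberg, Static output-feedback stabilization is NP-hard, arXiv:2609.16886.

[13] N. Aliyev and E. Mengi, Large-scale minimization of the pseudospectral abscissa, arXiv:2208.07540.

[14] V. Mehrmann and E. Mengi, Minimization of the pseudospectral abscissa of a quadratic matrix polynomial, arXiv:2409.04297.

[15] G. Meinsma, Y. Shrivastava, and M. Fu, A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling, *IEEE Trans. Automat. Control*, 42 (1997).

[16] C. Papageorgiou and M. C. Smith, Positive real synthesis using matrix inequalities for mechanical networks: application to vehicle suspension, *IEEE Trans. Control Syst. Technol.*, 14 (2006).

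[17] A. Rantzer, On the Kalman–Yakubovich–Popov lemma, *Systems Control Lett.*, 28 (1996).

[18] D. L. Russell, Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions, *SIAM Rev.*, 20 (1978).

[19] P. Schwerdtner and M. Voigt, Fixed-order H-infinity controller design for port-Hamiltonian systems, arXiv:2209.07558.

[20] J. T. Scruggs, Optimal $\mathbb H_2$ control with passivity-constrained feedback: convex approach, arXiv:2505.10811.

[21] M. C. Smith, Synthesis of mechanical networks: the inerter, *IEEE Trans. Automat. Control*, 47 (2002).

[22] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.

[23] K. Veselić, *Damped Oscillations of Linear Systems*, Lecture Notes in Math. 2023, Springer, 2011.

[24] R. Werner, Arrival time observables in quantum mechanics, *Ann. Inst. H. Poincaré Phys. Théor.*, 47 (1987).
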